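# A Graded Activation Function Gives Two-Layer Associative Memory Its Optimal Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Shafiei Kafraj, Krotov and Latham (2026) showed that a two-layer associative memory with a threshold nonlinearity can stabilize all $2^{N_h}$ on/off patterns of its $N_h$ hidden neurons. However, their network needs many more visible than hidden neurons. We ask how much of this requirement is due to the nonlinearity. Over all weights and activation functions, the largest number of stable patterns with $N_v$ visible neurons is exactly $\sum_{i\le N_v}\binom{N_h}{i}$. The maximum is attained with symmetric weights and a bounded, monotone, local activation. Thus, slightly more than $N_h/2$ visible neurons can support almost every pattern. At any fixed ratio $N_v/N_h>1/2$, this is possible with logarithmically many synapses per neuron and with recall from noisy cues. In contrast, at any fixed ratio below 1, the threshold nonlinearity retains only an exponentially small fraction of the patterns, whatever the weights and thresholds. Graded firing rates therefore increase capacity exponentially, even when only on/off patterns are counted.

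## 1 Introduction

An associative memory stores information in the stable states of a recurrent network (Hopfield, 1982). In the architecture of Krotov and Hopfield (2021), visible and hidden neurons interact through pairwise synapses, and the hidden activation function determines what can be stored. Winner-take-all dynamics gives one memory per hidden neuron. Shafiei Kafraj et al. (2026) replaced it with a step function and obtained one memory per *subset* of hidden neurons. They also observed that other sigmoids work, provided they cross the identity line three times.

Their argument requires a large visible layer. The hidden neurons decouple when $N_v\gg N_h$, and their bound guarantees the stability of a given pattern once $N_v$ is of order $N_h\log N_h$. All admissible sigmoids give the same capacity in this limit, so it cannot tell us which activation function is best.

We answer that question for layers of every size. The optimal activation has a jump, then a plateau, then a nearly linear range. The graded part lets neurons adjust their rates until the interference between them cancels. We then prove that no choice of weights can give binary neurons the same ability.

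The closest earlier result is the count of cells in a hyperplane arrangement (Schläfli, 1901; Cover, 1965). It bounds capacity, but does not say which cells can contain a stable state. Our construction makes every cell do so. Its energy is a penalized margin problem of the kind used in support vector machines (Cortes and Vapnik, 1995). Logarithmic barriers are known to place a critical point in every bounded cell (Varchenko, 1995), but they give unbounded, non-monotone neurons. Non-monotone neurons are also known to improve the Hopfield model (Morita, 1993).

The binary case connects to superposition in machine learning, where features are encoded linearly and read out one at a time (Elhage et al., 2022). Garg et al. (2026) and Borobia et al. (2026) give obstructions for worst-case sparse inputs. Ivanitskiy et al. (2026) give sufficient conditions for recovering random inputs, and Li et al. (2026) find sharp thresholds for Gaussian dictionaries. Our bound covers every encoder and shows that recovery fails for all but exponentially few inputs.

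We first define the model, compute its capacity and study recall. We then turn to the threshold nonlinearity. The longer proofs are in the appendices.

## 2 Model

The dynamics are

$$
\tau_v\frac{dv}{dt}=-v+\Xi f(h),\qquad \tau_h\frac{dh}{dt}=-h+Wv, \tag{1}
$$

where $v\in\mathbb R^{N_v}$, $h\in\mathbb R^{N_h}$, and $f$ acts on each hidden neuron separately. The weights are symmetric if $W=\Xi^\top$. Scale factors have been absorbed into $v$ and the weights.

The *pattern* of a state is $s_\mu=\Theta(h_\mu-\theta_\mu)$, where $\Theta(z)$ is 1 for $z>0$ and 0 otherwise. A pattern is *stored* if it belongs to an asymptotically stable fixed point. Capacity is the number of stored patterns, so different firing rates within one pattern earn no extra credit.

Our activation uses a common threshold $\theta$ and two intervals of rates,

$$
I_0=[0,\theta-g],\qquad I_1=[\theta+g,1].
$$

Let $\Pi(h)$ be the point of $I_0\cup I_1$ nearest to $h$, with ties sent to $I_0$. Define

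$$
f(h)=(1-\epsilon)\,\Pi(h)+\epsilon c . \tag{2}
$$

We use two versions, both with $g$ and $\epsilon$ small and positive:

- The *two-sided* activation has $\theta=c=1/2$.
- The *rectified* activation has $\theta=g$ and $c=0$, so that off neurons are silent.

Both are nondecreasing and take values in $[0,1]$. Both cross the identity three times, counting the jump. Setting $\theta=g=1/2$ and $\epsilon=0$ recovers the step function.

### 2.1 Storage Capacity

At a fixed point $h=Wv$, so the pattern records the position of $v$ relative to $N_h$ hyperplanes. Raising the thresholds slightly puts any finite set of fixed points in open cells without changing their patterns. The number of cells is at most

$$
\mathcal C(N_h,N_v)=\sum_{i=0}^{N_v}\binom{N_h}{i}, \tag{3}
$$

with equality for hyperplanes in general position. This bounds the capacity for all weights, thresholds and activation functions.

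Can every cell hold a memory? Take symmetric weights with orthonormal rows, $\Xi\Xi^\top=\mathrm{Id}$, and let $E\subset\mathbb R^{N_h}$ be the row space. To a pattern $s$ associate the box $B_s=\prod_\mu I_{s_\mu}$ and the map

$$
f_s(h)=(1-\epsilon)\Pi_{B_s}(h)+\epsilon c\mathbf 1,
$$

where $\Pi_{B_s}$ is Euclidean projection onto the box. This map is $(1-\epsilon)$-Lipschitz, and it equals $f$ wherever $h$ has pattern $s$. With $h=\Xi^\top v$, define

$$
\mathcal E_s(v)=\frac{\epsilon}{2}\|h-c\mathbf 1\|^2+\frac{1-\epsilon}{2}\operatorname{dist}(h,B_s)^2 . \tag{4}
$$

This energy is strongly convex, and its gradient is $v-\Xi f_s(\Xi^\top v)$.

**Lemma 1.** *Suppose that $E$ meets $B_s$ and $0<\epsilon\le g^2/(8N_h)$. Then there is exactly one fixed point with pattern $s$. Its hidden inputs are all at least $g/2$ from threshold, and it is exponentially stable for all $\tau_v,\tau_h>0$.*

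*Proof.* A fixed point with pattern $s$ must be the unique minimizer $v^*$ of $\mathcal E_s$. Put $h^*=\Xi^\top v^*$. A point of $E\cap B_s$ has energy at most $\epsilon N_h/2$, so

$$
\operatorname{dist}(h^*,B_s)^2\le \frac{\epsilon N_h}{1-\epsilon}\le \frac{g^2}{4}.
$$

Each $h^*_\mu$ is therefore at least $g/2$ from threshold, on the side prescribed by $s$. Hence $f(h^*)=f_s(h^*)$, and $(v^*,h^*)$ is a fixed point. Stability is shown in Appendix A.1. ∎

**Theorem 1.** *For all $N_h,N_v\ge1$, the largest capacity of Eq. (1) is $\mathcal C(N_h,N_v)$. It is attained with symmetric weights and the two-sided activation, in a network whose fixed points are all stable and have distinct patterns.*

*Proof.* If $N_v\ge N_h$, take $\Xi=\mathrm{Id}$, leave the extra visible neurons unconnected, and apply Lemma 1.

Otherwise, start from an $N_v\times N_h$ Vandermonde matrix $Y$ with distinct nodes and first row $\mathbf 1^\top$. The hyperplanes $(Y^\top u)_\mu=1/2$ all pass through $u=e_1/2$, and any $N_v$ of their normals are independent. A small generic perturbation of $Y$ puts them in general position, with every vertex close to $e_1/2$.

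Each of the $\mathcal C(N_h,N_v)$ cells has a vertex on its boundary. It therefore contains a point with $Y^\top u\in(0,1)^{N_h}$. For small enough $g$, each of these finitely many points satisfies $Y^\top u\in B_s$, where $s$ is the pattern of its cell.

Choose the rows of $\Xi$ to be an orthonormal basis of the row space of $Y$. Lemma 1 then gives one stable fixed point for each cell. By Eq. (3), no other patterns occur. ∎

The fraction $\mathcal C/2^{N_h}$ is the probability of at most $N_v$ heads in $N_h$ fair tosses. It tends to 1 exactly when $(N_v-N_h/2)/\sqrt{N_h}\to\infty$.

The jump in $f$ is not essential. Interpolating continuously on $|h-\theta|<g/4$ changes neither these memories nor their stability.

Equation (4) also identifies the memories. As $\epsilon\to0$, the vector $h^*$ converges to the point of $E\cap B_s$ nearest to $c\mathbf 1$. For the two-sided activation with $\mathbf 1\in E$ and $g$ small, this is the maximum-margin perceptron solution for the labels $s$. Each hidden neuron plays the part of one training example.

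### 2.2 Basins of Attraction

Theorem 1 must accommodate very thin cells, so its parameters may be tiny. Are the memories usable when we ask only for almost all patterns? We follow the recall protocol of Shafiei Kafraj et al. (2026),

$$
v(0)=v^*+z,\qquad z_i\overset{\text{iid}}{\sim}\mathcal N(0,\sigma_v^2),\qquad h(0)=0. \tag{5}
$$

**Theorem 2.** *Fix $\alpha>1/2$. There are positive constants $g,c_1,C_1$ such that, for all large $N_h$, some network with symmetric weights, the two-sided activation and $N_v\le\alpha N_h$ has these properties:*

1. *It stores all but a fraction $1/N_h$ of the $2^{N_h}$ patterns.*
2. *Each neuron has at most $C_1\ln N_h$ synapses, and $\epsilon\ge c_1/\ln N_h$.*
3. *Each of these memories is recalled from Eq. (5) with probability at least $1-1/N_h$, provided $\sigma_v^2\le c_1/\ln N_h$ and $\tau_v/\tau_h\ge C_1\ln N_h$.*

*For $\alpha>3/4$, the same holds with the rectified activation.*

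The proof, in Appendices A.2 and A.3, uses independent modules of logarithmic size with random row spaces. The constants come from the threshold for a random subspace to meet an orthant (Wendel, 1962; Donoho and Tanner, 2010). A neuron with a wide graded range costs half a dimension, whereas a silent neuron costs a whole one.

The tolerated noise variance has the same order, $1/\ln N_h$, as for a step-function network with $\Xi=\mathrm{Id}$ and no interference at all.

### 2.3 Biological Plausibility

The activation is local, bounded and monotone. The rectified version describes a neuron that is silent below threshold, starts firing at a nonzero rate, and then fires faster until it saturates.

The price is tuning. In the graded range the loop gain is $1-\epsilon$, close to that of a neural integrator (Seung, 1996). In Theorem 2, however, the guaranteed relaxation time grows only logarithmically with $N_h$. Weights within a module need precision only of order $(\ln N_h)^{-3/2}$ in operator norm. The errors may be asymmetric, and the thresholds may vary between neurons by a fixed amount (Appendix A.4).

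## 3 Results

### 3.1 Capacity with the Threshold Nonlinearity

We have changed both the weights and the activation.Would better weights alone have been enough? Let $C_\Theta$ be the largest number of patterns of fixed points when $f_\mu(h)=\Theta(h_\mu-\theta_\mu)$. The maximum is over all $\Xi$, $W$ and $\theta_\mu$, with no restriction on symmetry or precision.

**Theorem 3.** *Let $k=N_h-N_v>0$ and $L=N_h/k$. There is an absolute constant $c_0>0$ such that*

$$
c_0L^{-50}\,k\,2^{-L}\;\le\;\ln\frac{2^{N_h}}{C_\Theta}\;\le\;4k\,2^{-L}. \tag{6}
$$

*In particular, for every $\alpha<1$ there is $c(\alpha)>0$ such that $C_\Theta\le 2^{N_h}e^{-c(\alpha)N_h}$ whenever $N_v\le\alpha N_h$.*

The right inequality uses sums of simplices, a geometry familiar from Elhage et al. (2022). Give a module of $m$ hidden and $m-1$ visible neurons symmetric weights with $\Xi^\top\Xi=m\,\mathrm{Id}-\mathbf 1\mathbf 1^\top$. Then $h_\mu=ms_\mu-\sum_\nu s_\nu$. At threshold $1/2$, every pattern except the all-on pattern is fixed. Take $k$ modules of sizes $\lfloor L\rfloor$ or $\lceil L\rceil$. Each contributes $-\ln(1-2^{-m})\le4\cdot2^{-L}$.

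The left inequality is proved in Appendix B. The matrix $W\Xi$ has a kernel of dimension at least $k$, and biasing a pattern along the kernel does not change any neuron's mean input. Such a bias can switch a neuron on without giving it extra support. The difficulty is that the resulting failures might all occur on the same few patterns. We exclude this by applying many biases at once, with independent signs.

### 3.2 Comparison of Activation Functions

The results give the following critical ratios $N_v/N_h$ for storing almost every pattern.

| Activation | Critical ratio |
|---|---|
| Step, with optimal weights | exactly $1$ |
| Rectified, Eq. (2) | at most $3/4$ |
| Two-sided, Eq. (2) | exactly $1/2$ |
| Best possible | exactly $1/2$ |

Merely adding a linear term to the step does not help. Suppose that $f(h)=\Theta(h-\theta)+\lambda h$, and that $\mathrm{Id}-\lambda J$ is invertible, where $J=W\Xi$. Fixed points then satisfy $h=(\mathrm{Id}-\lambda J)^{-1}Js$. This matrix has rank at most $N_v$, so Theorem 3 still applies.

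## 4 Conclusions

When visible neurons are scarce, the shape of the hidden activation controls capacity. A jump followed by a plateau and a linear range stores one memory in every available cell. With just over half as many visible as hidden neurons, it retains almost all $2^{N_h}$ patterns. Every network of binary neurons of the same size retains an exponentially small fraction.

As in the original model, the visible memories are determined by the weights and cannot be chosen independently. We have not shown that $3/4$ is optimal for rectified neurons, or that slow relaxation is necessary. We also leave open whether a convex-then-concave sigmoid, such as the logistic function, can have a critical ratio below 1.

## A Technical Details for the Graded Activation

### A.1 Stability of the Fixed Points

Put $D_v=\|v-v^*\|$ and $D_h=\|h-h^*\|$. While $D_h<g/2$, the pattern is $s$ and $f=f_s$. Since $\|\Xi\|\le1$, almost everywhere in time

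$$
\tau_v\dot D_v\le-D_v+(1-\epsilon)D_h,\qquad \tau_h\dot D_h\le-D_h+D_v .
$$

The region $\max(D_v,D_h)<g/2$ is therefore invariant. Within it,

$$
\frac{d}{dt}\Big[\tau_vD_v+(1-\epsilon/2)\tau_hD_h\Big]\le-\frac\epsilon2(D_v+D_h).
$$

This gives exponential convergence at rate at least $\epsilon/(2\max(\tau_v,\tau_h))$.

### A.2 Random Modules

We use the following case of Theorem I of Amelunxen et al. (2014). Let $\mathcal K\subset\mathbb R^m$ be a closed convex cone, $Z$ a standard Gaussian vector, and $E'$ a uniformly random subspace. For $\kappa>0$,

$$
\dim E'\ge\mathbb E\operatorname{dist}(Z,\mathcal K)^2+\kappa m
\quad\Longrightarrow\quad
\Pr[E'\cap\mathcal K=\{0\}]\le4e^{-\kappa^2m/8}. \tag{7}
$$

We may assume $\alpha<1$. Let $\alpha_0$ be $1/2$ for the two-sided activation and $3/4$ for the rectified one. Set $\kappa=(\alpha-\alpha_0)/4$. Since $\mathbb E\operatorname{dist}(Z_1,[0,\infty))^2=1/2$, we can choose $g$ so small that

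$$
\mathbb E\operatorname{dist}\big(Z_1,[2\sqrt g,\,1/(2\sqrt g)]\big)^2\le\tfrac12+\kappa .
$$

Consider a module of $m$ hidden neurons, and let $\mathcal K_s$ be the cone generated by $B_s-c\mathbf 1$. We bound the distance to this cone by the distance to the box $g^{-1/2}(B_s-c\mathbf 1)$.

In the two-sided case, every coordinate contributes at most $1/2+\kappa$ to the mean squared distance. In the rectified case, on neurons contribute at most $1/2+\kappa$ and off neurons contribute 1. All but a fraction $e^{-2\kappa^2m}$ of patterns have at least $(1/2-\kappa)m$ on neurons. For these patterns, in both cases,

$$
\mathbb E\operatorname{dist}(Z,\mathcal K_s)^2\le(\alpha_0+\kappa)m.
$$

Take $\dim E'=\lfloor\alpha m\rfloor-1$ and $E=E'+\mathbb R\mathbf 1$. For large $m$, Eq. (7) applies. A nonzero point of $E'\cap\mathcal K_s$ can be rescaled into $B_s-c\mathbf 1$, and then $E$ meets $B_s$. By averaging, some $E$ meets all but a fraction $5e^{-\kappa^2m/8}$ of the boxes.

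Now divide the hidden layer into modules with sizes between $m_0=\lceil C\ln N_h\rceil$ and $2m_0$. Choose $C$ so that $5e^{-\kappa^2m_0/8}\le N_h^{-2}$, and set $\epsilon=g^2/(16m_0)$. Lemma 1, applied in each module, and a union bound prove parts 1 and 2 of Theorem 2.

### A.3 Recall from a Noisy Cue

Work within one module of size $m$. Gaussian concentration gives $\|z\|\le2\sigma_v\sqrt m$, except with probability $e^{-m/2}\le N_h^{-2}$. For small $c_1$, this means $D_v(0)\le g/8$. Also, $D_h(0)=\|h^*\|\le\sqrt m$.

Because $f$ takes values in $[0,1]$, we always have $\tau_v\dot D_v\le\sqrt m$. This holds whichever values in $[0,1]$ are assigned to $f$ at its jump. Set

$$
t_0=\tau_h\ln(8\sqrt m/g).
$$

For large $C_1$ we have $\tau_v\ge8t_0\sqrt m/g$, so $D_v\le g/4$ on $[0,t_0]$. Integrating $\tau_h\dot D_h\le-D_h+D_v$ gives $D_h(t_0)\le3g/8$. The state is now inside the region of Appendix A.1. A union bound over modules proves part 3. ∎

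### A.4 Asymmetric Weights and Heterogeneous Thresholds

Within a module, perturb $\Xi$ and $W$ separately by at most $\delta=\epsilon g/(100\sqrt m)$ in operator norm. The new map $v\mapsto\Xi f_s(Wv)$ has Lipschitz constant at most $(1+\delta)^2(1-\epsilon)\le1-\epsilon/2$. It moves $v^*$ by at most $3\delta\sqrt m$.

Its fixed point is thus within $6\delta\sqrt m/\epsilon$ of $v^*$, and each hidden input changes by less than $g/4$. The pattern survives even if each neuron's jump is also displaced by up to $g/4$. The loop gain remains below 1, so stability follows as in Appendix A.1.

## B Upper Bound on the Capacity of Binary Neurons

### B.1 Reduction and Tools

Write $n=N_h$ and $\sigma=2s-\mathbf 1$. Let $w_\mu$ be the rows of $W\Xi$. They are orthogonal to a subspace $K$ of dimension $k$. For suitable $b_\mu$, chosen to remove ties, the fixed patterns form the set

$$
A=\{\sigma\in\{\pm1\}^n:\ \sigma_\mu(\langle w_\mu,\sigma\rangle-b_\mu)>0\ \text{ for all }\mu\}.
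$$

Let $U$ denote uniform measure on a discrete cube. We will prove that, for a sufficiently large absolute integer $L_0$,

$$
U(A)\le9\exp(-k2^{-L}L^{-50})\qquad\text{whenever }L=n/k\ge L_0. \tag{8}
$$

This implies the left inequality in Eq. (6). Applying Eq. (8) to many independent copies of the network and taking roots removes the factor 9. If $L<L_0$, take $L_0$ copies and keep an $n$-dimensional subspace of their kernel. This gives $-\ln U(A)\ge n2^{-L_0}L_0^{-51}$.

From now on $L\ge L_0$, and $O(\cdot)$ hides absolute constants. Put

$$
\eta=L^{-1},\qquad\delta=L^{-2},\qquad\rho=L^{-3},\qquad\gamma=L^{-4}.
$$

We write $P_S$ for orthogonal projection onto a subspace or a set of coordinates $S$. Define $\psi(x)=x^2$ for $|x|\le1$ and $\psi(x)=2|x|-1$ otherwise. It is convex, 2-Lipschitz and at most $x^2$. We apply it to vectors coordinatewise.

We use two standard results.

*Convex distance inequality* (Talagrand, 1995). For a product measure $\mathbb P$ on a cube $\{\pm1\}^n$ and a set $B$ of positive measure,

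$$
\mathbb E\,e^{\operatorname{dist}(\sigma,\operatorname{conv}B)^2/16}\le\frac1{\mathbb P(B)},
\qquad\text{hence}\qquad
\mathbb E\operatorname{dist}(\sigma,\operatorname{conv}B)^2\le16\ln\frac1{\mathbb P(B)}. \tag{9}
$$

*Sudakov's inequality* (see Ledoux and Talagrand, 1991). A bounded set $X\subset\mathbb R^n$ has a $t$-net $\mathcal N$ with

$$
\ln|\mathcal N|=O\Big(t^{-2}\big(\mathbb E\sup_{x\in X}\langle Z,x\rangle\big)^2\Big), \tag{10}
$$

where $Z$ is a standard Gaussian vector.

### B.2 Few Cells Are Near a Random Point

The next proof uses the nearest-point correspondence of Kabluchko (2020).

**Lemma 2.** *Given $N$ affine functions on a coordinate space $\mathbb R^V$, let*

$$
C_\beta=\{x:\beta_j(\langle a_j,x\rangle-b_j)>0\text{ for all }j\},\qquad \beta\in\{\pm1\}^N.
$$

*If $\beta$ and $\zeta\in\{\pm1\}^V$ are independent and uniform, then*

$$
\Pr\big[\operatorname{dist}(\zeta,C_\beta)<\sqrt N/4\big]\le2e^{-N/256}.
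$$

*Proof.* First let $H$ be an affine subspace of codimension $r\ge1$, and let $B=\{\zeta:\operatorname{dist}(\zeta,H)\le\sqrt r/2\}$. If $B$ is nonempty, then

$$
\operatorname{dist}(\zeta,H)\le\sqrt r/2+\operatorname{dist}(\zeta,\operatorname{conv}B).
$$

Since $\mathbb E\operatorname{dist}(\zeta,H)^2\ge r$, Eq. (9) gives $U(B)\le e^{-r/64}$.

Let $H_I$ be the intersection of the hyperplanes indexed by $I$. A small perturbation of the $b_j$ preserves every strict inequality $\operatorname{dist}(\zeta,C_\beta)<\sqrt N/4$ that holds. We may therefore assume two generic properties:

- Whenever $H_I$ is nonempty, its normals are independent.
- For every $\zeta$ and nonempty $H_I$, the displacement from $\zeta$ to its projection on $H_I$ has no zero coefficient in the basis $(a_j)_{j\in I}$.

Fix $\zeta$. For a nonempty cell $C_\beta$, let $p$ be the nearest point of its closure, and let $I$ index the constraints tight at $p$. Optimality gives $p-\zeta=\sum_{j\in I}\lambda_j\beta_ja_j$ with $\lambda_j\ge0$. Thus $p$ is the projection of $\zeta$ on $H_I$.

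The set $I$ determines $\beta$. The coefficients give its signs on $I$, and the position of $p$ gives the rest. So the expected number of nearby cells is at most the expected number of nearby $H_I$.

There are at most $2^Ne^{-N/8}$ sets with $|I|<N/4$. Each remaining $H_I$ is nearby with probability at most $e^{-N/256}$. Summing and dividing by $2^N$ proves the lemma. ∎

### B.3 Directions That Receive No Support

**Lemma 3.** *There are $M\ge kL^{-23}$ disjoint blocks $S_j\subset\{1,\dots,n\}$, indices $\mu_j\in S_j$, and vectors $y_j,u_j$ with the following properties. Here $R$ is the complement of all the blocks.*

*(a) The vector $y_j$ vanishes on the other blocks, and $y_{j\mu_j}=1$. Each of its entries on $S_j$ has modulus either 1 or at most $1-\eta$.*

*(b) We have $\langle w_{\mu_i},y_j\rangle=0$ for $i\ne j$, and $\langle w_{\mu_j},y_j\rangle\le0$.*

*(c) The $u_j$ are pairwise orthogonal and supported on $R$. Moreover, $\|u_j-P_Ry_j\|\le\delta$ and $\|P_{S_j}y_j\|^2+\|u_j\|^2\le L+4$.*

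*(d) For every set $T$ of indices and uniform signs $\beta_j$, we have $\mathbb E\|\psi(\sum_{j\in T}\beta_ju_j)\|^2\le\delta^2|T|$.*

*Proof.* **Step 1: short kernel vectors.** Every subspace of dimension $k'>0$ contains an $x$ with $\|x\|_\infty=1$ and $\|x\|^2\le n/k'$. Indeed, its projection matrix has a diagonal entry of at least $k'/n$, and we can rescale the corresponding column.

Choose $x_1,x_2,\ldots\in K$ successively, with $\|x_j\|_\infty=1$ and $\|x_j\|^2\le L+1$. Put $S_j=\{\nu:|x_{j\nu}|>\rho\}$. Require each new vector to be orthogonal to the earlier vectors and to vanish on their blocks. The blocks are then disjoint.

Each step imposes at most $1+(L+1)L^6\le2L^7$ linear conditions. We can continue while the available dimension is at least $n/(L+1)=k-k/(L+1)$. This produces $M_0\ge k/(4L^8)$ vectors.

**Step 2: thinning.** Include each index in a set $G$ independently with probability $r=L^{-14}/14$. For every $j\le M_0$, define

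$$
E_j=\operatorname{span}\{x_i,\ e_\nu,\ P_Ke_\nu,\ w_\nu:\ i\in G\setminus\{j\},\ \nu\in S_i\},
$$

$$
\omega_j=\|P_{E_j}x_j\|^2+\sum_{\nu\in S_j}\|P_{E_j}e_\nu\|^2+\sum_{i\in G\setminus\{j\}}\sum_\nu x_{i\nu}^2x_{j\nu}^2 .
$$

All the $E_j$ lie in one subspace of dimension at most $6L^7|G|$. Orthogonality gives $\sum_jx_jx_j^\top\preceq(L+1)\mathrm{Id}$. Consequently,

$$
\sum_{j\le M_0}\omega_j\le6L^7(L+2)|G|+(L+1)^2|G|\le7L^8|G|.
$$

Each $\omega_j$ is independent of the event $j\in G$, so

$$
\mathbb E\sum_{j\in G}\omega_j\le7L^8r^2M_0=\rho^2rM_0/2.
$$

Since $\mathbb E|G|=rM_0$, some $G$ contains at least $rM_0/2\ge kL^{-23}$ indices with $\omega_j\le\rho^2$. Keep only these indices, which can only decrease each $\omega_j$. In particular, $\|P_{E_j}P_{S_j}\|\le\rho$.

**Step 3: constructing $y_j$.** Subtract from $x_j$ its projection on the span of the vectors $P_Ke_\nu$, with $\nu$ in the other retained blocks. The result lies in $K$, vanishes on those blocks, and differs from $x_j$ by at most $\rho$.

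Let $\mu_j$ index its entry of largest modulus on $S_j$. Divide by this entry and call the result $x_j'$. After changing the sign of $x_j$ if necessary, $\|x_j'-x_j\|=O(\rho\sqrt L)$.

We next round the entries near $\pm1$ without affecting the other neurons. The operator $P_{S_j}(\mathrm{Id}-P_{E_j})P_{S_j}$ is at least $1-\rho^2$ on $\mathbb R^{S_j}$. Given $\Delta\in\mathbb R^{S_j}$, let $\Delta'$ be its preimage under this operator, and set

$$
\Lambda\Delta=(\mathrm{Id}-P_{E_j})\Delta'.
$$

The map $\Lambda$ is linear. The vector $\Lambda\Delta$ is orthogonal to $E_j$, equals $\Delta$ on $S_j$, and satisfies $\|P_R\Lambda\Delta\|\le2\rho\|\Delta\|$.

Let $H=\{\nu\in S_j\setminus\{\mu_j\}:|x'_{j\nu}|>1-\eta\}$, so that $|H|=O(L)$. Consider $y=x_j'+\Lambda\Delta$, where $\Delta$ is supported on $H$ and $y|_H$ ranges over $[-1,1]^H$. The affine function $\langle w_{\mu_j},y\rangle$ vanishes at $\Delta=0$. It is therefore nonpositive at some vertex of this box. Let $y_j$ be the corresponding vector.

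Properties (a) and (b) hold by construction. Also, $\|P_R(y_j-x_j)\|=O(\rho\sqrt L)$ and $\|P_{S_j}y_j\|\le\|P_{S_j}x_j'\|/(1-\eta)$.

**Step 4: constructing $u_j$.** Apply Gram–Schmidt, without normalization, to the vectors $P_Rx_j$. Any combination of the earlier $P_Rx_i$ can be written as $P_Rv$, where $v\in E_j$ is supported on $R\cup S_j$. Then $\|P_{S_j}v\|\le\rho\|v\|$, so $\|v\|\le2\|P_Rv\|$. Moreover,

$$
|\langle P_Rx_j,P_Rv\rangle|\le|\langle x_j,v\rangle|+|\langle x_j,P_{S_j}v\rangle|\le\rho(1+\sqrt{L+1})\|v\|.
$$

It follows that $\|u_j-P_Rx_j\|=O(\rho\sqrt L)$. Since $\rho\sqrt L=o(\delta)$, the distance bound in (c) holds. The norm bound follows from $\|u_j\|\le\|P_Rx_j\|$ and

$$
\|P_{S_j}y_j\|^2+\|u_j\|^2\le(1-\eta)^{-2}\big(L+1+O(\rho L)\big)\le L+4.
$$

Finally, $|x_{j\nu}|\le\rho$ on $R$, and $\omega_j\le\rho^2$. Hence

$$
\mathbb E\Big\|\psi\Big(\sum_{j\in T}\beta_jP_Rx_j\Big)\Big\|^2
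\le3\sum_{i,j\in T}\sum_{\nu\in R}x_{i\nu}^2x_{j\nu}^2
\le3\rho^2(L+2)|T|.
$$

Replacing $P_Rx_j$ by $u_j$ changes the root mean square by $O(\rho\sqrt{L|T|})$. This proves (d). ∎

### B.4 Biased Patterns Are Rarely Fixed

Define the nonnegative weights

$$
\ell_j^{\pm}(\sigma)=e^{\pm\langle u_j,\sigma\rangle-\|u_j\|^2/2}\prod_{\nu\in S_j}(1\pm y_{j\nu}\sigma_\nu),
\qquad \ell_j=\tfrac12(\ell_j^++\ell_j^-).
$$

**Lemma 4.** *For every set $T$ of $N$ indices,* $\;\mathbb E_U\big[\mathbf 1_A\prod_{j\in T}\ell_j\big]\le7e^{-\gamma N}$.

*Proof.* Assume $N\ge1$. For $\beta\in\{\pm1\}^T$, write $y(\beta)=\sum_T\beta_jy_j$ and $u(\beta)=\sum_T\beta_ju_j$. Let $\mathbb P_\beta$ be the product measure whose mean $\bar\sigma$ equals $y(\beta)$ on the blocks and $\tanh u(\beta)$ on $R$.

The $u_j$ are orthogonal and $\cosh x\le e^{x^2/2}$, so $\prod_T\ell_j^{\beta_j}\le d\mathbb P_\beta/dU$. It suffices to bound the average of $\mathbb P_\beta(A)$ over $\beta$.

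**A fixed pattern must reach a prescribed cell.** Let $V$ consist of all coordinates except those $\nu\in S_j$, $j\in T$, with $|y_{j\nu}|=1$. Under $\mathbb P_\beta$, the vector $\sigma-y(\beta)$ is supported on $V$, and $\sigma_{\mu_j}=\beta_j$. By (b), $\sigma\in A$ implies

$$
\sigma-y(\beta)\in C_\beta:=\{x\in\mathbb R^V:\beta_j(\langle w_{\mu_j},x\rangle-b_{\mu_j})>0\text{ for all }j\in T\}. \tag{11}
$$

These are cells of a single arrangement, which does not depend on $\beta$.

**Two error terms.** Put $t=\eta\sqrt N/100$ and $\Psi(\beta)=\|\psi(u(\beta))\|$. The function $\Psi$ is convex and $2\sqrt{L+4}$-Lipschitz. By (d), it is at most $t/2$ for at least half of the $\beta$. Equation (9) therefore gives

$$
\Pr[\Psi>t]\le2\exp\Big(-\frac{t^2}{256(L+4)}\Big)\le2e^{-\gamma N}. \tag{12}
$$

Next put $e(\beta)=u(\beta)-P_Ry(\beta)$. By (c), $\mathbb E\sup_\beta\langle Z,e(\beta)\rangle\le\delta N$. By Eq. (10), these vectors have a $t$-net $\mathcal N\subset\mathbb R^V$ with $\ln|\mathcal N|=O(N/L^2)\le N/512$.

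**Removing the dependence of the noise on $\beta$.** Let $\mathcal G$ be the set of $\beta$ with $\Psi(\beta)\le t$ and $\mathbb P_\beta(A)\ge e^{-\gamma N}$. For $\beta\in\mathcal G$, Eqs. (9) and (11) give

$$
\mathbb E_{\mathbb P_\beta}\operatorname{dist}(\sigma-y(\beta),C_\beta)\le4\sqrt{\gamma N}\le t.
$$

Define a diagonal matrix $D$ on $V$ by $D_\nu=0$ if $|u(\beta)_\nu|>1$, and $D_\nu=\eta$ otherwise. By (a), $\bar\sigma+D\zeta\in[-1,1]^n$ for every $\zeta\in\{\pm1\}^V$. We can therefore sample $\mathbb P_\beta$ by drawing a uniform $\zeta$, then independent signs with mean $\bar\sigma+D\zeta$. Distance to $C_\beta$ is convex, so Jensen's inequality gives

$$
\mathbb E_\zeta\operatorname{dist}(\bar\sigma+D\zeta-y(\beta),C_\beta)\le t.
$$

We have $|\tanh x-x|\le\psi(x)$ and $|D_\nu-\eta|\le\psi(u(\beta)_\nu)$. Thus $\bar\sigma+D\zeta-y(\beta)$ is within $2t$ of $e(\beta)+\eta\zeta$. For some $p\in\mathcal N$, it follows that

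$$
\mathbb E_\zeta\operatorname{dist}(p+\eta\zeta,C_\beta)\le4t.
$$

For at least half of the $\zeta$, this distance is at most $8t<\eta\sqrt N/4$. Apply Lemma 2, translated and rescaled, for each $p\in\mathcal N$. We obtain

$$
\Pr[\beta\in\mathcal G]\le4|\mathcal N|e^{-N/256}\le4e^{-\gamma N}.
$$

Together with Eq. (12), this bounds the average of $\mathbb P_\beta(A)$ by $(4+2+1)e^{-\gamma N}$. ∎

### B.5 Moments of the Weights

We first show that

$$
\tfrac12\big[(1+x)^{5/4}+(1-x)^{5/4}\big]\le2^{x^2/4},\qquad |x|\le1. \tag{13}
$$

Expand both sides in $z=x^2$. The coefficients are $a_i=\binom{5/4}{2i}$ on the left and $a_i'=(\ln2/4)^i/i!$ on the right. We have $a_2=35/2048>a_2'$. For $i\ge2$,

$$
\frac{a_{i+1}}{a_i}=\frac{(2i-5/4)(2i-1/4)}{(2i+1)(2i+2)}>\frac13>\frac{a'_{i+1}}{a'_i}.
$$

The left side minus the right side is therefore convex in $z$. It vanishes at $z=0$ and $z=1$, which proves Eq. (13).

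The exponential factor in $\ell_j^\pm$ has $5/4$-th moment at most $e^{5\|u_j\|^2/32}\le2^{\|u_j\|^2/4}$. With Eq. (13), property (c) and convexity, this gives

$$
\mathbb E_U\ell_j^{5/4}\le2^{(L+4)/4}. \tag{14}
$$

Property (d) with $T=\{j\}$ gives $\sum_\nu u_{j\nu}^4\le\delta^2=\gamma$. Since $x^2/2-x^4/12\le\ln\cosh x\le x^2/2$,

$$
1-\gamma/12\le\mathbb E_U\ell_j\le1. \tag{15}
$$

### B.6 Returning to Uniform Patterns

Set $q=2^{-L}L^{-17}$ and $\lambda=qM$, and define

$$
F(\sigma)=\sum_{j=1}^M\ln(1+q\ell_j(\sigma)).
$$

We show that few fixed patterns have large $F$, and that few patterns of any kind have small $F$.

Expanding the product $e^F$ and applying Lemma 4 gives

$$
\mathbb E_U[\mathbf 1_Ae^F]\le7(1+qe^{-\gamma})^M\le7e^{\lambda(1-\gamma/2)}.
$$

Therefore

$$
U\big(A\cap\{F>\lambda(1-\gamma/3)\}\big)\le7e^{-\lambda\gamma/6}. \tag{16}
$$

For the other direction, use $\ln(1+x)\ge x-x^{5/4}$ for $x\ge0$. By Eqs. (14) and (15),

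$$
\mathbb E_UF\ge\lambda\big(1-\gamma/12-2L^{-17/4}\big)\ge\lambda(1-\gamma/10).
$$

Let $\bar F$ be the average of $F$ over the coordinates in $R$. It is a sum of independent nonnegative variables, one for each block. Each has second moment at most $q$, because $\ln^2(1+x)\le x$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Chernoff's method give $U(\bar F\le\mathbb E\bar F-a)\le e^{-a^2/(2\lambda)}$. Thus

$$
U\big(\bar F\le\lambda(1-\gamma/5)\big)\le e^{-\lambda\gamma^2/200}. \tag{17}
$$

Now fix block coordinates for which $\bar F>\lambda(1-\gamma/5)$. Since $y_{j\mu_j}=1$, at least one of $\ell_j^+,\ell_j^-$ vanishes identically. Hence $F$ is a convex function on $\mathbb R^R$, with gradient

$$
\nabla F=\sum_j\pm\pi_ju_j,\qquad \pi_j=\frac{q\ell_j}{1+q\ell_j}.
$$

We have $\pi_j^2\le\ln(1+q\ell_j)$, so (c) gives $\|\nabla F\|^2\le(L+4)F$.

Let $B\subset\{\pm1\}^R$ be the set on which $F\le\lambda(1-\gamma/3)$, and suppose it is nonempty. Convexity gives

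$$
F(\sigma_R)\le\lambda(1-\gamma/3)+\|\nabla F(\sigma_R)\|\operatorname{dist}(\sigma_R,\operatorname{conv}B).
$$

Averaging, and using Cauchy–Schwarz and Eq. (9), we find

$$
\ln\frac1{U(B)}\ge\frac{\big(\bar F-\lambda(1-\gamma/3)\big)^2}{16(L+4)\bar F}\ge\frac{\lambda\gamma^2}{900(L+4)}. \tag{18}
$$

The last step uses the fact that $(x-a)^2/x$ increases for $x>a>0$.

Equations (16)–(18) give

$$
U(A)\le9\exp\Big(-\frac{\lambda\gamma^2}{900(L+4)}\Big).
$$

Finally, $\lambda\gamma^2\ge k2^{-L}L^{-48}$ and $900(L+4)\le L^2$. This proves Eq. (8), and with it Theorem 3. ∎
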